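# How Many Subsets Can Split-and-Conquer Afford? Lossless Combination of Estimates and Information Matrices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose that $n$ observations are split at random into $K$ equal subsets, a generalized linear model is fitted to each, and only the estimates and their information matrices are kept. How large can $K$ be before the full-data estimator can no longer be recovered, up to $o_p(n^{-1/2})$? The usual weighted average generally fails once $K$ reaches order $n^{1/2}$. We study all possible combining rules, for canonical models with a fixed number of bounded covariates. For every exponential family we construct a rule that is lossless when $K=o(n^{5/6})$. For logistic and Poisson regression, and every other family with a quadratic variance function, we construct lossless rules for $K\le n^{1-\delta}$, with any fixed $\delta>0$. For count responses this is an exact dichotomy. If the variance function is not quadratic, no rule is uniformly lossless for $K$ between order $n^{5/6}$ and $n^{1-\delta}$, even with one covariate. For count responses and one covariate, we also show that $n^{1/2}$ is a barrier for every rule if the information matrices are discarded, or if the subsets may have different covariate distributions.

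Keywords: Generalized linear models, Information combining, Meta-analysis, Quadratic variance function, Split-and-conquer

## 1 Introduction

Let a response $y$, given $\boldsymbol x\in\mathbb R^d$, have density

$$\exp\{y\theta-b(\theta)\},\qquad \theta=\boldsymbol x'\boldsymbol\beta, \tag{1}$$

with respect to a known nondegenerate measure. Write $\hat{\boldsymbol\beta}^{(a)}$ for the maximum likelihood estimator from all $n$ observations. In the split-and-conquer approach of Chen and Xie (2012), the data are divided at random into $K$ subsets of size $m=n/K$. Subset $k$ returns an estimate $\hat{\boldsymbol\beta}_k$, which we take for now to be unpenalized, and the matrix

$$\boldsymbol S_k=\sum_{i=1}^m b''(\boldsymbol x_{k,i}'\hat{\boldsymbol\beta}_k)\,\boldsymbol x_{k,i}\boldsymbol x_{k,i}'.$$

These are the two things that standard software reports. The familiar ways to combine them are

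$$\bar{\boldsymbol\beta}=\frac1K\sum_{k}\hat{\boldsymbol\beta}_k,\qquad \hat{\boldsymbol\beta}^{(c)}=\Big(\sum_k\boldsymbol S_k\Big)^{-1}\sum_k\boldsymbol S_k\hat{\boldsymbol\beta}_k. \tag{2}$$

For least squares, $\hat{\boldsymbol\beta}^{(c)}$ equals $\hat{\boldsymbol\beta}^{(a)}$ whenever the local fits exist. Chen and Xie (2012) asked how much of this identity survives in other models, and proved asymptotic equivalence for $K=O(n^{1/5})$ in a penalized setting. Later work places the limit for averages such as (2) at $K=o(n^{1/2})$ in fixed dimension; see Zhang et al. (2013), Rosenblatt and Nadler (2016) and Zhu et al. (2021). The same question arises in meta-analysis, where Lin and Zeng (2010) and Liu et al. (2015) show that summary statistics lose no efficiency when the studies are large and comparatively few.

The known ways around such limits ask more of the subsets. They correct the bias locally from the raw data (Zhang et al., 2013; Lee et al., 2017; Battey et al., 2018; Gu and Chen, 2023), or return to the data for further rounds (Huang and Huo, 2019; Jordan et al., 2019). This leaves a basic question. Is the information really missing from the pairs $(\hat{\boldsymbol\beta}_k,\boldsymbol S_k)$, or are they being combined badly?

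A simple case suggests the answer. The two estimators in (2) have leading biases of equal size and opposite sign, so their midpoint is lossless for $K=o(n^{3/4})$. The reason is that $\boldsymbol S_k$ is evaluated at $\hat{\boldsymbol\beta}_k$. The way the two vary together across subsets reveals the third derivative of the likelihood, although no subset reports it.

We determine how far this effect goes. For a fixed number of bounded covariates, and within the range $K\le n^{1-\delta}$, the results are as follows.

| Available information | Family | A lossless rule exists if |
|---|---|---|
| $(\hat{\boldsymbol\beta}_k,\boldsymbol S_k)$, random split | quadratic variance | $K\le n^{1-\delta}$, any fixed $\delta>0$ |
| $(\hat{\boldsymbol\beta}_k,\boldsymbol S_k)$, random split | any other | $K=o(n^{5/6})$ |
| $\hat{\boldsymbol\beta}_k$ only, random split | any | $K=o(n^{1/2})$ |
| $(\hat{\boldsymbol\beta}_k,\boldsymbol S_k)$, differing covariate laws | any | $K=o(n^{1/2})$ |

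For count responses, the conditions in the last three rows are also necessary, already when $d=1$. Thus the binomial, Poisson and negative binomial are the only count families for which the standard output remains lossless at every rate $K=n^{1-\delta}$. To our knowledge, the first two rows and the three lower bounds are new.

Several of the tools are classical. We use stochastic expansions of the maximum likelihood estimator (Bhattacharya and Ghosh, 1978; Cordeiro and McCullagh, 1991), moment matching in the spirit of indirect inference (Gouriéroux et al., 1993), and a Kac–Rice formula for the density of an estimator (cf. Skovgaard, 1990). The new ingredient is an algebraic description of which features of the unknown covariate distribution can be read from the summaries at no cost in variance.

Section 2 constructs the combined estimator and Section 3 states the results. Section 4 gives examples and Section 5 discusses limitations. Conditions and proofs are in the Appendix.

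## 2 Split-and-conquer by matching moments

Write $b_j$ for the $j$th derivative of $b$, and put

$$\epsilon=m^{-1/2},\quad \boldsymbol H=E\{b_2(\theta)\boldsymbol x\boldsymbol x'\},\quad \boldsymbol z_k=(\hat{\boldsymbol\beta}_k-\boldsymbol\beta)/\epsilon,\quad \hat{\boldsymbol H}_k=\boldsymbol S_k/m.$$

Let $\mathcal F_j$ be the linear span of the functions $b_{j_1}\cdots b_{j_l}$ with all $j_i\ge2$ and $j_1+\dots+j_l=j$. The covariate distribution enters the moments of the summaries through $\boldsymbol H$ and the *design moments*

$$M_j(f)=\epsilon^{j-2}E\{f(\theta)\,\boldsymbol x^{\otimes j}\},\qquad f\in\mathcal F_j,\quad j\ge3. \tag{3}$$

Each $M_j$ is a linear map from $\mathcal F_j$ to the symmetric tensors of order $j$. After fixing bases, we regard it as a finite vector.

Choose an order $r\ge2$, and let $J=2r-1$ and $\vartheta=(\boldsymbol H,M_3,\dots,M_J)$. Let $\hat\Gamma$ list the average $\bar{\boldsymbol H}$ of the $\hat{\boldsymbol H}_k$ and the sample central moments

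$$\frac1K\sum_{k=1}^K(\boldsymbol z_k-\bar{\boldsymbol z})^{\alpha}(\hat{\boldsymbol H}_k-\bar{\boldsymbol H})^{\tau},\qquad |\tau|\ge1,\quad 3\le|\alpha|+2|\tau|\le J. \tag{4}$$

Here $\alpha$ and $\tau$ are multi-indices over the entries. These statistics are observable, since $\boldsymbol z_k-\bar{\boldsymbol z}=(\hat{\boldsymbol\beta}_k-\bar{\boldsymbol\beta})/\epsilon$. The restriction $|\tau|\ge1$ is essential. It makes the sampling error of (4) smaller than that of $\bar{\boldsymbol z}$ by a factor $\epsilon$.

Lemma 1 in the Appendix expands $E\boldsymbol z_k$ and the population version of $\hat\Gamma$ as power series in $\epsilon^2,M_3,M_4,\dots$. The coefficients are known polynomials in $\boldsymbol H$ and $\boldsymbol H^{-1}$. Give $\epsilon$ degree one and $M_j$ degree $j-2$, and keep the terms of degree at most $J-2$. Call the resulting functions $\Phi(\vartheta,\epsilon)$ and $\Gamma(\vartheta,\epsilon)$, respectively.

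Let $A(\boldsymbol H)$ be the Jacobian of $\Gamma(\cdot,0)$ at $(\boldsymbol H,0)$, and let $A^+=(A'A)^{-1}A'$. Starting from $\vartheta_0=(\bar{\boldsymbol H},0)$, compute

$$\vartheta_{i+1}=\vartheta_i+A(\bar{\boldsymbol H})^+\{\hat\Gamma-\Gamma(\vartheta_i,\epsilon)\},\qquad i=0,\dots,J-1. \tag{5}$$

The combined estimator of order $r$ is

$$\tilde{\boldsymbol\beta}_r=\bar{\boldsymbol\beta}-\epsilon\,\Phi(\vartheta_J,\epsilon). \tag{6}$$

If a local estimate or a required inverse does not exist, set $\tilde{\boldsymbol\beta}_r=0$.

## 3 Theoretical results

Conditions 1–3 in Appendix A require bounded covariates of fixed dimension with nonsingular information, $K\le n^{1-\delta}$ for some fixed $\delta>0$, and a random split of independent, identically distributed data.

A *combining rule* $\tilde{\boldsymbol\beta}$ is any function of the $K$ pairs $(\hat{\boldsymbol\beta}_k,\boldsymbol S_k)$. It may depend on $m$ and on the family. We call it *lossless* if

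$$\sqrt n\,(\tilde{\boldsymbol\beta}-\hat{\boldsymbol\beta}^{(a)})\to0$$

in probability, uniformly over the distributions satisfying Condition 1, for every choice of the constants in that condition. All stochastic orders below are uniform in the same sense.

### 3.1 Asymptotic equivalence

We begin with the observation made in the Introduction.

**Proposition 1** *Assume Conditions 1–3. Let $\boldsymbol\gamma=\frac12\boldsymbol H^{-1}E\{b_3(\theta)(\boldsymbol x'\boldsymbol H^{-1}\boldsymbol x)\boldsymbol x\}$. Up to errors $O_p\{(nm)^{-1/2}+m^{-2}\}$,*

$$\bar{\boldsymbol\beta}-\hat{\boldsymbol\beta}^{(a)}=-\boldsymbol\gamma/m,\qquad \hat{\boldsymbol\beta}^{(c)}-\hat{\boldsymbol\beta}^{(a)}=\boldsymbol\gamma/m.$$

*Hence $(\bar{\boldsymbol\beta}+\hat{\boldsymbol\beta}^{(c)})/2$ is lossless when $K=o(n^{3/4})$.*

The variance function $V$ is defined by $b_2=V(b_1)$. We call the family *quadratic* if $V$ is a polynomial of degree at most two. Morris (1982) showed that, up to affine changes of $y$, these are the normal, Poisson, binomial, negative binomial, gamma and generalized hyperbolic secant families.

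**Theorem 1** *Assume Conditions 1–3. Suppose either that $r\in\{2,3\}$, or that the family is quadratic and $r\ge2$ is any fixed integer. Then*

$$\|\tilde{\boldsymbol\beta}_r-\hat{\boldsymbol\beta}^{(a)}\|=O_p\{(nm)^{-1/2}+m^{-r}\}. \tag{7}$$

*In particular:*

*(i) For every family, $\tilde{\boldsymbol\beta}_3$ is lossless when $K=o(n^{5/6})$.*

*(ii) For a quadratic family and $K\le n^{1-\delta}$, the estimator $\tilde{\boldsymbol\beta}_r$ is lossless for every fixed $r\ge 2$ with $r>1/(2\delta)$.*

In both cases $(\sum_k\boldsymbol S_k)^{1/2}(\tilde{\boldsymbol\beta}_r-\boldsymbol\beta)\to N(0,\boldsymbol I)$, so the usual standard errors remain valid. For logistic regression, subsets whose size is any fixed positive power of $n$ are enough.

### 3.2 Limits on the number of subsets

A *count family* is one supported on the nonnegative integers. The next theorem shows that the exponent $5/6$ is a property of the summaries themselves.

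**Theorem 2** *Consider a count family that is not quadratic, with $d=1$. Under Conditions 2 and 3, if $\liminf K/n^{5/6}>0$, then no combining rule is lossless.*

The reason is a dimension count. The bias of order $m^{-3}$ involves $M_7$. The statistics (4) determine $M_7$ on three functions, whereas $\mathcal F_7$ is spanned by four:

$$b_7,\qquad b_2b_5,\qquad b_3b_4,\qquad b_2^2b_3. \tag{8}$$

In a count family these four are linearly dependent exactly when $V$ is quadratic. Otherwise, some change of the covariate distribution moves the bias by order $n^{-1/2}$ and cannot be reliably detected by any function of the summaries.

Both the information matrices and the random split are needed in Theorem 1.

**Theorem 3** *Consider any count family, including the Bernoulli and the Poisson, with $d=1$. Assume Condition 2 and $\liminf K/n^{1/2}>0$.*

*(i) Under Condition 3, no rule that uses only $\hat\beta_1,\dots,\hat\beta_K$ is lossless.*

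*(ii) If each subset may have its own covariate distribution (Condition 3′), no combining rule is lossless.*

These limits are exact. When $K=o(n^{1/2})$, the rule $\bar{\boldsymbol\beta}$ is lossless in setting (i) and $\hat{\boldsymbol\beta}^{(c)}$ is lossless in setting (ii).

### 3.3 Oracle property

Now let there be $p$ covariates, with $p$ possibly much larger than $n$, and let the true support $\mathcal A$ have fixed size $d$. The *oracle estimator* is the maximum likelihood estimator restricted to $\mathcal A$. Under signal strength and design conditions, folded concave penalties such as SCAD reproduce it exactly with high probability; see Fan et al. (2014) for linear and logistic regression. We take this property as an assumption.

**Corollary 1** *Assume Conditions 1–3 for $\boldsymbol x_{\mathcal A}$. Suppose that, with probability tending to one, all $K$ penalized estimators have support $\mathcal A$ and equal their local oracle estimators. Select variables by majority vote, and apply (6) to the selected coordinates of $(\hat{\boldsymbol\beta}_k,\boldsymbol S_k)$. In either case of Theorem 1, the vote returns $\mathcal A$ with probability tending to one, and the result differs from the full-data oracle estimator by $o_p(n^{-1/2})$.*

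### 3.4 Computing issues

The local work is the same as for (2): one fit per subset. The functions $\Gamma$ and $\Phi$ depend only on $d$, $r$ and the family, and the proof of Lemma 1 is a finite algorithm for obtaining them. For fixed $d$ and $r$, computing (4) takes $O(K)$ operations and (5) takes $O(1)$.

## 4 Examples

### 4.1 Poisson and logistic regression

For the Poisson family every $b_j$ equals $e^\theta$, so $\mathcal F_j$ is spanned by $e^{\theta},\dots,e^{\lfloor j/2\rfloor\theta}$. Its dimension equals the number of pairs $(|\alpha|,|\tau|)$ in (4) with $|\alpha|+2|\tau|=j$. There are just enough statistics at every order.

For logistic regression, $b_4=b_2(1-6b_2)$ and $b_5=b_3(1-12b_2)$. Hence $b_2b_5-b_3b_4=-6b_2^2b_3$, which removes the fourth direction in (8). Lemma 3 shows that $\dim\mathcal F_j=\lfloor j/2\rfloor$ here too.

### 4.2 Three ordered categories

Let $y\in\{0,1,2\}$ and $b(\theta)=\log(1+ce^\theta+e^{2\theta})$, with $c>0$ known. If $c=2$, the response is binomial and every $K\le n^{1-\delta}$ is allowed. For every other $c$ the family is not quadratic, and the limit is exactly $K=o(n^{5/6})$. The zero-truncated Poisson family has the same limit.

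## 5 Discussions

After a random split, the standard output of the local fits contains much more than the usual averages extract from it. For the most common generalized linear models it recovers the full-data estimator with nearly as many subsets as observations. Theorem 3 (ii) shows that this separates split-and-conquer from a meta-analysis of different populations.

The results have limits. They are asymptotic, their constants depend on $r$, and we have not studied finite-sample performance. They assume a correct model, equal subset sizes and a fixed number of active covariates, whereas Chen and Xie (2012) allow that number to grow. The lower bounds exclude asymptotic equivalence, but do not exclude root-$n$ consistency with a larger variance. We leave open the case in which $m$ grows more slowly than every power of $n$.

## 6 Appendix

### 6.1 Appendix A

Let $\Theta$ be the interior of the natural parameter space, assumed nonempty.

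**Condition 1** The dimension $d$ is fixed. For a constant $C_0$ and a compact interval $\Theta_0\subset\Theta$, we have $\|\boldsymbol x\|\le C_0$ and $\boldsymbol x'\boldsymbol\beta\in\Theta_0$ almost surely, and $\lambda_{\min}(\boldsymbol H)\ge1/C_0$.

**Condition 2** $n=Km\to\infty$ and $K\le n^{1-\delta}$ for a fixed $\delta>0$. Thus $m\to\infty$ and $K$ is at most a fixed power of $m$.

**Condition 3** The observations are independent and identically distributed, and the split is independent of them.

**Condition 3′** The observations are independent, follow (1) with a common $\boldsymbol\beta$, and are identically distributed within subsets. Each subset satisfies Condition 1 with the same constants. Uniformity then refers to all such collections of distributions.

### 6.2 Appendix B

We drop boldface, and omit the index $k$ when considering one subset. Put $v=\hat H-H$, $\xi_i=\epsilon x_i$ and

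$$W=\sum_{i=1}^m\xi_i\{y_i-b_1(\theta_i)\},\qquad B_j=\sum_{i=1}^m b_j(\theta_i)\,\xi_i^{\otimes j}\quad(j\ge2).$$

Let $\Omega=\{\|W\|\le m^{1/8},\ \|B_2-H\|\le1/(2C_0)\}$. Bernstein's inequality gives $P(\Omega^c)\le Ce^{-cm^{1/4}}$.

On $\Omega$, the log-likelihood as a function of $z$ has gradient $W$ at zero and is uniformly strongly concave on $\|z\|\le m^{1/4}$. So for large $m$ the estimate exists and $\|z\|\le C\|W\|$. When taking moments we set $(z,v)=(0,0)$ off $\Omega$. Since $KP(\Omega^c)\to0$, this convention affects no statement in probability.

**Lemma 1** *Assume Condition 1. In every $L^a$ norm with $a<\infty$, $z=O(1)$, $v=O(\epsilon)$ and $z-H^{-1}W=O(\epsilon)$.*

*For each polynomial $q(z,v)$ there is a formal series $\Phi_q$ in $\epsilon^2,M_3,M_4,\dots$, with coefficients that are polynomials in $H$ and $H^{-1}$ determined by $q$ and the family. For every $N$, $Eq(z,v)$ equals the sum of its terms of degree less than $N$, plus $O(\epsilon^N)$. If $q$ is even (odd) in $z$, only even (odd) degrees occur.*

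*Proof.* In every such norm, $W=O(1)$, $B_2-H=O(\epsilon)$ and $B_j=O(\epsilon^{j-2})$. Taylor expansion of the score equation and of $\hat H$ gives

$$z=H^{-1}\Big\{W-(B_2-H)z-\sum_{j\ge3}\frac{B_j[z^{j-1}]}{(j-1)!}\Big\},\qquad v=B_2-H+\sum_{j\ge3}\frac{B_j[z^{j-2}]}{(j-2)!}. \tag{9}$$

Stopping at $j=N+1$ leaves remainders $O(\epsilon^N)$ in every such norm. This proves the first assertion.

Give $W$, $B_2-H$ and $B_j$ ($j\ge3$) the *orders* $0,1,j-2$ and the *weights* $1,2,j$. Repeated substitution in (9) writes $q(z,v)$ as a series $Q$ in these variables, with finitely many monomials of each order. Deleting the orders at least $N$ costs $O(\epsilon^N)$.

Express the expectation of each monomial through joint cumulants. A joint cumulant of total weight $j$ is $m$ times the corresponding cumulant for one observation. Expand the latter in moments, noting that the $l$th central moment of $y$ belongs to $\mathcal F_l$ for $l\ge2$.

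The only nonzero cumulant of weight at most two is $\operatorname{Var}W=H$. For $j\ge3$, the term consisting of a single moment is an entry of $M_j(f)$ for some $f\in\mathcal F_j$. A term with $l\ge2$ moments is a multiple of $\epsilon^{2(l-1)}$ times a product of entries of $H,M_3,M_4,\dots$. All these terms have degree $j-2$.

This degree is at least the total order of the variables in the cumulant. Indeed, equality holds for a single $B_j$, and otherwise there are at least two variables, each with weight exceeding its order. So each degree receives finitely many contributions, which defines $\Phi_q$ and proves the expansion.

Finally, multiplying each variable by $(-1)^{\text{weight}}$ in (9) changes the sign of $z$ and fixes $v$. Degree and total weight have the same parity, which gives the last assertion. ∎

The constant term of $\Phi_q$ is $Eq(Z,0)$, where $Z\sim N(0,H^{-1})$. Write $\sum_{j\ge3}L_{q,j}(M_j)$ for its part that is linear in the design moments and free of $\epsilon$. Define

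$$D(s)=sb_1(\theta+s)-b(\theta+s)+b(\theta)=\sum_{j\ge2}\frac{j-1}{j!}\,b_j(\theta)s^j,$$

$$R(s,\rho)=\{1+\rho b_2(\theta+s)\}\,e^{-D(s)}\,E_{\theta+s}\exp(-\rho e_s^2/2),\qquad e_s=y-b_1(\theta+s).$$

**Lemma 2** *Fix $\xi\in\mathbb R^d$ and $\theta\in\Theta$. The value of $L_{q,j}$ at the map $f\mapsto f(\theta)\xi^{\otimes j}$ is the part of degree $j$ in $\xi$ of*

$$E\big[q\{Z,\,b_2(\theta+s)\xi\xi'\}\,R(s,\rho)\big],\qquad s=\xi'Z,\quad\rho=\xi'H^{-1}\xi, \tag{10}$$

*where the integrand is expanded in $\xi$ and integrated termwise. These maps span the space of all $M_j$.*

*Proof.* By the moment–cumulant formula, the linear part is

$$\sum_\alpha\kappa_\alpha\, E\,\partial^\alpha Q(W_0,0)/\alpha!.$$

Here $W_0\sim N(0,H)$, and $\kappa_\alpha$ is the single-moment term of a cumulant of weight at least three. At the stated map, the $\kappa_\alpha$ of weight $j$ are the moments of

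$$Y=(\xi e_0,\ b_2(\theta)\xi^{\otimes2},\ b_3(\theta)\xi^{\otimes3},\dots).$$

So the required value is the part of degree $j$ of $EQ\{(W_0,0)+Y\}$. By (9), this is the expansion of $Eq\{z,b_2(\theta+\xi'z)\xi\xi'\}$, where $z$ solves

$$Hz-\xi e_{\xi'z}=W_0.$$

First fix $y$. Taylor coefficients involve $b$ only near $\theta$, so we may modify $b$ elsewhere to be convex on $\mathbb R$ with bounded derivatives of orders two and higher. Then $z\mapsto W_0$ is a diffeomorphism. With $s=\xi'z$, the density of $z$ relative to $N(0,H^{-1})$ is

$$\{1+\rho b_2(\theta+s)\}\exp(se_s-\rho e_s^2/2).$$

Gaussian tails justify termwise expansion, and the coefficients are polynomials in $y$. Averaging over $y$ with the identity $E_\theta\{e^{se_s}F(y)\}=e^{-D(s)}E_{\theta+s}F(y)$ gives (10).

The last claim holds because the $\xi^{\otimes j}$ span the symmetric tensors and point evaluations span the dual of $\mathcal F_j$. ∎

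For $\ell\ge1$, let $\psi_{a,\ell}\in\mathcal F_{a+2\ell}$ be the coefficient of $s^a$ in $b_2(\theta+s)^\ell e^{-D(s)}$.

**Lemma 3**

*(i) The functions $\psi_{j-2\ell,\ell}$, $1\le\ell\le j/2$, span $\mathcal F_j$ for $j=3,4,5$ in every family, and for all $j\ge3$ in a quadratic family.*

*(ii) In a count family that is not quadratic, the functions (8) are linearly independent.*

*(iii) In a count family, suppose a finite sum $\sum_j\theta^jf_j(\theta)$ vanishes on an interval, where each $f_j$ is a polynomial in $b_1,b_2,\dots$. Then every $f_j$ vanishes identically.*

*Proof.* (i) The first claim follows from

$$\psi_{1,1}=b_3,\quad\psi_{0,2}=b_2^2,\quad\psi_{2,1}=\tfrac12(b_4-b_2^2),\quad\psi_{1,2}=2b_2b_3,\quad\psi_{3,1}=\tfrac16(b_5-5b_2b_3).$$

For a quadratic family, use the variable $\mu=b_1$. Then $d/d\theta=V\,d/d\mu$, and $V'^2-2V''V$ is constant. By induction, $b_j$ and all of $\mathcal F_j$ lie in the span of

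$$V^l(V')^{j\bmod2},\qquad1\le l\le\lfloor j/2\rfloor.$$

Hence $\dim\mathcal F_j\le\lfloor j/2\rfloor$. Induction also gives $b_j\equiv V(V')^{j-2}$ modulo $V^2$, as polynomials in $\mu$. Therefore

$$\psi_{a,\ell}\equiv V^\ell(\ell V')^a/a!\pmod{V^{\ell+1}}.$$

If $V$ has a simple complex root, $\psi_{j-2\ell,\ell}$ vanishes there to order exactly $\ell$. These $\lfloor j/2\rfloor$ functions are then independent, so they span $\mathcal F_j$.

Otherwise $V'^2=2V''V$. In that case $\mathcal F_j$ is spanned by $V^{\lfloor j/2\rfloor}(V')^{j\bmod2}$, which is a multiple of $\psi_{j\bmod2,\lfloor j/2\rfloor}$.

(ii) Let $\varkappa$ be the gap between the two smallest support points. As $\theta\to-\infty$, $b_j\sim c\varkappa^je^{\varkappa\theta}$ for $j\ge2$, with $c>0$. A nontrivial linear relation in (8) must therefore have the form

$$b_2b_5-b_3b_4=c_1b_2^2b_3.$$

This says $(b_4/b_2)'=c_1b_3$, so $b_4=c_1b_2^2+c_2b_2$. Multiplying by $2b_3$ and integrating from $-\infty$ gives $b_3^2=\frac23c_1b_2^3+c_2b_2^2$. Since $b_3=VV'$, we obtain $V'^2=\frac23c_1V+c_2$. As $V$ is analytic and nonconstant, differentiation gives $V''=c_1/3$, so the family is quadratic.

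(iii) For $j\ge1$, $b_j$ extends to a meromorphic function of period $2\pi\mathrm i$ on a left half-plane. The identity extends too. Evaluating it at $\theta+2\pi\mathrm il$, $l\in\mathbb Z$, shows that the polynomial with coefficients $f_j(\theta)$ has infinitely many roots. ∎

**Lemma 4** *Under the assumptions of Theorem 1, $A(H)$ is injective for every positive definite $H$.*

*Proof.* Fix a nonzero $t\in\mathbb R^d$. Let $h_a$ be the monic Hermite polynomial of degree $a$ for variance $t'Ht$, and take

$$q(z,v)=h_a(t'Hz)\,(t'vt)^\ell,\qquad\ell\ge1,\quad3\le a+2\ell\le J.$$

The centered moment $Eq(z-Ez,v-Ev)$ is a linear combination of the population versions of (4). Centering does not change its linear part, because $E\nabla q(Z,0)=0$.

The expectation $E\{h_a(t'HZ)(\xi'Z)^i\}$ is zero for $i<a$ and equals $a!(t'\xi)^a$ for $i=a$. Also $R(s,0)=e^{-D(s)}$. Lemma 2 thus gives

$$L_{q,j}=0\quad(j<a+2\ell),\qquad L_{q,j}(M_j)=a!\,M_j(\psi_{a,\ell})[t^{j}]\quad(j=a+2\ell).$$

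Suppose $(\dot H,\dot M_3,\dots,\dot M_J)$ lies in the kernel of $A(H)$. Since $\Gamma((H,0),0)=(H,0)$, the direction $\dot H$ does not affect the central moments.

Taking $a+2\ell=J$ shows that $\dot M_J$ vanishes on every $\psi_{J-2\ell,\ell}$. By Lemma 3 (i), $\dot M_J=0$. Repeating for $J-1,\dots,3$ gives $\dot M_j=0$ for all $j$. The first block of $A(H)$ then gives $\dot H=0$. ∎

**Proof of Proposition 1 and Theorem 1.** Lemma 1, applied to the subsets and to the whole sample, gives

$$\bar z-Ez=H^{-1}\bar W+O_p(\epsilon K^{-1/2}),\qquad\hat\beta^{(a)}-\beta=\epsilon H^{-1}\bar W+O_p(n^{-1}).$$

Since $\epsilon^2K^{-1/2}=(nm)^{-1/2}$, it follows that

$$\bar\beta-\hat\beta^{(a)}=\epsilon Ez+O_p\{(nm)^{-1/2}\}. \tag{11}$$

Each statistic (4) is $\epsilon^{|\tau|}$ times a polynomial in sample moments of $(z,v/\epsilon)$, and these variables have bounded moments of all orders. So $\hat\Gamma$ is within $O_p(\epsilon K^{-1/2})$ of its population version.

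For Proposition 1, note that $W$ has mean zero given the covariates. Then (9) and parity give

$$Ez=-\epsilon\gamma+O(\epsilon^3),\qquad E(vz)=2\epsilon H\gamma+O(\epsilon^3),\qquad Ev=O(\epsilon^2).$$

Insert these in (11) and in the identity

$$\hat\beta^{(c)}-\bar\beta=\epsilon\bar H^{-1}K^{-1}\sum_k(\hat H_k-\bar H)(z_k-\bar z).$$

This proves the proposition.

For Theorem 1, let $\vartheta$ be the true value and $\varrho=\hat\Gamma-\Gamma(\vartheta,\epsilon)$. Call a statistic (4) odd if $|\alpha|$ is odd, and call $M_j$ odd if $j$ is odd. All other coordinates are even. Because $J$ is odd, Lemma 1 gives

$$\varrho=O_p(\epsilon K^{-1/2}+\epsilon^{J-1}),\qquad\varrho_{\rm odd}=O_p(\epsilon K^{-1/2}+\epsilon^{J}).$$

By Lemma 4 and compactness, $A(\bar H)^+=O_p(1)$. We have $\vartheta_0-\vartheta=O_p(\epsilon)$. Within distance $O_p(\epsilon)$ of $\vartheta_0$, the Jacobian of $\Gamma(\cdot,\epsilon)$ is $A(\bar H)+O_p(\epsilon)$. Thus (5) yields, by induction,

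$$\vartheta_{i+1}-\vartheta=A(\bar H)^+\varrho+O_p(\epsilon\|\vartheta_i-\vartheta\|),$$

and hence

$$\vartheta_J-\vartheta=A(\bar H)^+\varrho+O_p(\epsilon\|\varrho\|+\epsilon^{J+1}).$$

By parity, $A$ and $A^+$ are block diagonal with respect to odd and even coordinates. Moreover, the derivative of $\Phi(\cdot,0)$ at $(\bar H,0)$ involves only odd coordinates. Therefore

$$\Phi(\vartheta_J,\epsilon)-\Phi(\vartheta,\epsilon)=O_p(\|\varrho_{\rm odd}\|+\epsilon\|\varrho\|+\epsilon^{J+1})=O_p(\epsilon K^{-1/2}+\epsilon^J).$$

Also $\Phi(\vartheta,\epsilon)=Ez+O(\epsilon^J)$. With (6), (11) and $\epsilon^{J+1}=m^{-r}$, this proves (7). Finally, $\sqrt n\,m^{-r}\to0$ exactly when $K=o(n^{1-1/(2r)})$. ∎

**Proof of Corollary 1.** On the assumed event the vote is unanimous, and the selected summaries are those of the model restricted to $\mathcal A$. Apply Theorem 1. ∎

**Proof of Theorems 2 and 3.** We construct two laws with the same $\beta$ whose summaries cannot be reliably distinguished. We then show that a lossless rule would distinguish them.

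Fix $N$ so large that $K\epsilon^{N-1}\to0$. A term is *negligible* if it can be made $O(\epsilon^N)$ by carrying the expansions below to sufficiently high fixed orders.

*Step 1: perturbations of the design.* Choose a negative $\theta_0\in\Theta$. Let $x$ be uniform on $[a,2a]$ and $\beta=\theta_0/a$, with $a>0$ chosen so that $H=1$. Write $E_*$ for expectation under this law, and let $\mathcal F_0$ be the constants.

Fix a large $J_*$. By Lemma 3 (iii), the spaces $\{x^jf(\beta x):f\in\mathcal F_j\}$, $j=0,2,3,\dots,J_*$, are linearly independent in $L^2[a,2a]$. We may therefore prescribe the inner products of a smooth function $g$ with all of them. We choose three such functions, each satisfying

$$mE_*\{g(x)\,\xi^jf(\theta)\}=\Delta\,\lambda_j(f),\qquad f\in\mathcal F_j,\quad j\le J_*, \tag{12}$$

where $\xi=\epsilon x$. Functionals not listed below are zero.

- For $g_A$: $\Delta=1$ and $\lambda_2(b_2)=1$.
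- For $g_B$: $\Delta=\epsilon$ and $\lambda_3(b_3)=1$.
- For $g_C$: $\Delta=\epsilon^5$, $\lambda_3(b_3)=1/4$, and

$$\lambda_7(b_7)=-7,\quad\lambda_7(b_2b_5)=-3,\quad\lambda_7(b_3b_4)=1,\quad\lambda_7(b_2^2b_3)=0.$$

The last choice is used only for Theorem 2, where Lemma 3 (ii) permits it. The functions $g_A$ and $g_B$ do not depend on $m$, and $g_C$ is a fixed function plus $\epsilon^4g_B/4$.

Relative to the uniform law, we use the covariate densities

- $1+\eta g_C$ for Theorem 2;
- $1+\eta g_B$ for Theorem 3 (i);
- $1+tg_A+\eta g_B$ for Theorem 3 (ii).

For small $|\eta|$ and $|t|$, they satisfy Condition 1 with common constants. We have $H=1$ in the first two cases and $H=1+t$ in the third.

*Step 2: a cancellation.* Treat $z$ as a free variable, and put $s=\xi z$ and $u_j=\xi^jb_j(\theta+s)$. For an expression $F$, average over $y$, expand in $\xi$ at fixed $\theta$, apply $\lambda_j$ to the coefficient of $\xi^j$, and sum over $j$. Call the result $\lambda[F]$.

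For $g_C$, products of three or more derivatives of $b$ contribute nothing. Direct expansion gives

$$\begin{aligned}
&\lambda[u_2]=\tfrac14z-\tfrac7{120}z^5,&&\lambda[u_4]=-\tfrac76z^3,&&\lambda[u_6]=-7z,\\
&\lambda[D]=\tfrac1{12}z^3-\tfrac1{120}z^7,&&\lambda[D^2]=-\tfrac1{60}z^7,&&\lambda[Du_2]=-\tfrac7{120}z^5,\\
&\lambda[Du_4]=-\tfrac76z^3,&&\lambda[u_2u_4]=-2z,&&\lambda[u_3^2]=2z,\qquad\lambda[u_2^2]=0.
\end{aligned}$$

The central moments of $y$ of orders $2,4,6$ are $b_2$, $b_4+3b_2^2$ and $b_6+15b_2b_4+10b_3^2+15b_2^3$. Using these and the tilting identity from Lemma 2, we obtain

$$\lambda\big[u_2\exp(se_s-\xi^2e_s^2/2)\big]=\lambda\big[u_2-Du_2-\tfrac12u_2^2+\tfrac18u_2u_4\big]=0. \tag{13}$$

In the same way,

$$\begin{aligned}
\lambda[R(s,\xi^2)]&=\lambda\Big[-D+\tfrac12D^2+(1-D)\big(\tfrac12u_2+\tfrac18u_4\big)-\tfrac1{48}u_6-\tfrac18u_2^2-\tfrac3{16}u_2u_4-\tfrac5{24}u_3^2\Big]\\
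&=-\tfrac1{12}z^3+\tfrac{11}{48}z.
\end{aligned}$$

Multiplying by $z$ and taking a standard normal expectation gives $-\frac14+\frac{11}{48}=-\frac1{48}$.

Let $E_\eta$ denote expectation at perturbation size $\eta$. The design moments up to $J_*$ change by $O(\eta\Delta)$ and are themselves $O(\epsilon)$. So Lemmas 1 and 2 give, for $g_C$,

$$E_\eta z-E_0z=\eta\epsilon^5\{-\tfrac1{48}+O(\epsilon)\}+O(\epsilon^N). \tag{14}$$

For $g_B$, the same lemmas give, up to $O(\epsilon^N)$,

$$E_\eta z-E_0z=\eta\epsilon\Big\{-\frac1{2H^2}+O(\epsilon)\Big\},\qquad E_\eta(\hat Hz)-E_0(\hat Hz)=\eta\epsilon\Big\{\frac1{2H}+O(\epsilon)\Big\}. \tag{15}$$

*Step 3: the density of a summary.* Let $\mathcal R=\{(z,h):|z|\le\log m,\ 1/2\le h\le2\}$. By Bernstein's inequality, the summary $(z,\hat H)$ exists and lies in $\mathcal R$ except with negligible probability.

For fixed $|z|\le\log m$, let $(U(z),\hat H(z))$ be the sum over the subset of the vectors $(\xi e_s,u_2)$. We first show that this sum has a smooth density.

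Let $\chi(\zeta)$ be the characteristic function of $(xe_s,x^2b_2(\theta+s))$. It is a sum over $y$ of oscillatory integrals in $x$, whose amplitudes have summable $C^1$ norms. Derivatives of the phase of order two or more do not involve $y$. By Lemma 3 (iii), no nontrivial combination of $xb_1(\beta x)$ and $x^2b_2(\beta x)$ is affine. Analyticity and compactness then show that, at every $x$ and for large $m$, some derivative of the phase of order between $2$ and a fixed $l_0$ has modulus at least $c\|\zeta\|$.

Van der Corput's lemma (Stein, 1993, Chapter VIII, §1) now gives

$$|\chi(\zeta)|\le C\|\zeta\|^{-1/l_0},$$

uniformly over our laws and over $z$. Since $1-|\chi(2\zeta)|^2\le4\{1-|\chi(\zeta)|^2\}$, the modulus $|\chi|$ is also uniformly below one outside any neighborhood of zero.

We use the following standard consequence of Fourier inversion (Bhattacharya and Rao, 1976, §§9 and 19). Under these bounds on $\chi$, bounded moments and a uniformly nonsingular covariance, the density of a standardized sum has an Edgeworth expansion to any fixed order, with a uniform remainder in the supremum norm. Inserting powers of $\zeta$ in the inversion integral gives the same for each derivative of the density.

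Let $p_z$ be the density of $(U(z),\hat H(z))$, and let $p_z^-$ be the density with one observation removed. Put $w=\{h-E\hat H(z)\}/\epsilon$. The mean of $U(z)$ is $-Hz+O(\epsilon z^2)$. The covariance of $(U(z),\hat H(z)/\epsilon)$ is $\operatorname{diag}(H,\sigma^2)+O(\epsilon|z|)$, where $\sigma^2=\operatorname{Var}\{x^2b_2(\theta)\}$ is bounded away from zero.

Write $\phi_c$ for the $N(0,c)$ density and $G(u,w)=\phi_H(u+Hz)\phi_{\sigma^2}(w)$. Let $\Lambda$ denote a function of the form $C(1+|z|+|w|)^C\,\mathbf 1\{|w|\le\log m\}$, where $C$ may change from line to line. On $\mathcal R$, up to negligible terms,

$$\epsilon^{1+\ell}\partial_1^i\partial_2^\ell p_z(0,h)=\partial_1^i\partial_2^\ell G(0,w)+O(\epsilon\Lambda)\,G(0,w). \tag{16}$$

The same holds for $p_z^-$. The derivatives $\partial_1^i\partial_2^\ell$ of both densities are $O(\epsilon^{-1-\ell})$ at all arguments.

The density of the summary on $\mathcal R$ is

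$$\omega(z,h)=h\,p_z(0,h).$$

To see this, note that $U'(z)=-\hat H(z)<0$. For continuous $F$ supported in $\mathcal R$, the integral

$$\frac1{2c}\int F\{z,\hat H(z)\}\,\hat H(z)\,\mathbf 1\{|U(z)|\le c\}\,dz$$

is bounded by $\sup|F|$. As $c\to0$, it tends to the value of $F$ at the summary, or to zero if there is no root. Taking expectations gives the formula.

By (16), up to negligible terms, $G(0,w)/\epsilon=O(\omega)$ and $\partial_1^i\partial_2^\ell p_z^-(0,h)=O(\epsilon^{-\ell}\Lambda)\,\omega$. Also $\int_{\mathcal R}\Lambda^2\omega=O(1)$.

*Step 4: the change in the density.* The derivative of $\omega$ in a direction $g$ is exactly

$$h\,mE_*\{g(x)\,p_z^-(-\xi e_s,\,h-u_2)\}.$$

Expand $p_z^-$ through total order $T-1$, with $T>7$. The remainder is $O(\epsilon^{T-3})$. Then expand in $\xi$ and use (12). Choosing first $T$ and then $J_*$ large, the derivative equals, up to negligible terms,

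$$\Delta\,h\sum_{i+\ell<T}\frac{(-1)^{i+\ell}}{i!\,\ell!}\,\partial_1^i\partial_2^\ell p_z^-(0,h)\;\lambda[(\xi e_s)^iu_2^\ell]. \tag{17}$$

In every case the terms with $\ell=0$ are $O(\Delta\Lambda)\omega$.

Consider $g_C$. The terms with $\ell\ge2$ vanish, because $\lambda[u_2^2]=0$ and all the others contain at least three derivatives of $b$. For $\ell=1$, substitute (16). Its error term contributes $O(\Delta\Lambda)\omega$. Its leading term contributes a multiple of

$$\sum_i\frac{(-1)^i}{i!}\,\phi_1^{(i)}(z)\,\lambda[(\xi e_s)^iu_2]=\phi_1(z)\,\lambda\big[u_2\exp(se_s-\xi^2e_s^2/2)\big],$$

which is zero by (13). Thus, with $\Delta=\epsilon^5$,

$$|\partial_\eta\omega|\le\Delta\Lambda\omega+O(\epsilon^N),\qquad\int\Lambda^2\omega=O(1). \tag{18}$$

For $g_A$ and $g_B$, the only nonzero term of (17) with $\ell\ge1$ has $(i,\ell)=(0,1)$. Up to negligible terms,

$$\partial_t\omega=-h\,\partial_2p_z^-+O(\Lambda)\omega,\qquad\partial_\eta\omega=-\epsilon z\,h\,\partial_2p_z^-+O(\epsilon\Lambda)\omega.$$

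For Theorem 3 (i), integrate the second identity by parts in $h$. The boundary terms are negligible. The marginal density of $z$ then satisfies (18) with $\Delta=\epsilon$, and with $\Lambda$ replaced by its conditional mean given $z$.

For Theorem 3 (ii), draw $t$ independently for each subset from a smooth symmetric density $\pi$ with small compact support and finite Fisher information. The two identities give

$$\partial_\eta\omega=\epsilon z\,\partial_t\omega+O(\epsilon\Lambda)\omega.$$

Integrate against $\pi$, by parts in $t$. The mixture density satisfies (18) with $\Delta=\epsilon$, and with $\Lambda$ replaced by the conditional mean of $\Lambda+|z\pi'/\pi|$ given $(z,h)$. In both cases square integrability follows from Jensen's inequality.

*Step 5: conclusion.* In each of the three cases, let $\omega$ now denote the density of what one subset reports. By (18),

$$\int\Big\{\partial_\eta\sqrt{\omega+\epsilon^N}\Big\}^2\le C\Delta^2+O(\epsilon^N\log m).$$

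The region of integration has volume $O(\log m)$ and carries all but negligible mass. So the squared Hellinger distance between the laws of one report at $0$ and at $\eta$ is at most $C\eta^2\Delta^2+O(\epsilon^{N-1})$.

Take $\eta=\eta_0/(\Delta\sqrt K)$. The assumptions on $K$ say exactly that $K\Delta^2$ is bounded away from zero, so $\eta$ is admissible for a small constant $\eta_0>0$. For all $K$ reports together, the squared Hellinger distance is at most $C\eta_0^2+o(1)$. We choose $\eta_0$ so that the total variation distance is eventually at most $1/2$.

Suppose $\tilde\beta$ is lossless. Let $q_k=z_k$ in the first two cases and $q_k=\hat H_kz_k$ in the third. Since $\beta$ is the same known number under both laws,

$$T_n=K^{-1/2}\sum_kq_k-\sqrt n\,(\tilde\beta-\beta)$$

is a function of the reports.

The full-sample information divided by $n$ tends to one. Hence $\sqrt n(\hat\beta^{(a)}-\beta)=K^{-1/2}\sum_kW_k+o_p(1)$, and losslessness gives the same expansion for $\tilde\beta$. By Lemma 1, $q_k-W_k=O(\epsilon)$ in $L^2$, and $EW_k=0$. It follows that, under both laws,

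$$T_n-\sqrt K\,Eq_1\to0\quad\text{in probability}.$$

By (14) and (15), the difference between the two values of $\sqrt K\,Eq_1$ tends to a nonzero constant. So $T_n$ distinguishes the two laws with error probabilities tending to zero. This contradicts the total variation bound and proves both theorems.

For the statement following Theorem 3, setting (i) is covered by Proposition 1. In setting (ii), $\hat H_kz_k-W_k=O(\epsilon)$ in $L^2$ gives $\hat\beta^{(c)}-\hat\beta^{(a)}=O_p(1/m)$, which is $o_p(n^{-1/2})$ when $K=o(n^{1/2})$. ∎
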